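\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Approximating a Plaquette Kikuchi Equilibrium\\ on One and on Two Lattice Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shin showed that a fixed-point of Belief Propagation (BP) can be approximated, with multiplicative residual $\eps$ in every message, in time polynomial in $n$ and $1/\eps$ for $n$-variable binary pairwise models with bounded potentials and logarithmic degree. We ask how far this extends to the plaquette Kikuchi approximation, whose equilibria are the positive fixed-points of Generalized Belief Propagation (GBP).

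On subgraphs of two stacked square lattices, we prove that finding positive GBP messages with multiplicative residual $\eps$ is NP-hard for some constant $\eps>0$. This holds for binary attractive models of maximum degree four with bounded potentials, even if an exact GBP fixed-point is promised to exist and BP converges geometrically from every start. The second layer is necessary: for binary pairwise models with bounded potentials on subgraphs of a single square lattice, we give a deterministic algorithm running in time polynomial in $n$ and $1/\eps$.
\end{abstract}

\section{Introduction}

The Bethe approximation and the BP algorithm treat a graphical model as if it were locally a tree. On lattices, which are full of short cycles, the classical remedy is Kikuchi's approximation \cite{Kikuchi}, which also keeps a joint distribution on every unit square, or \emph{plaquette}. Yedidia, Freeman and Weiss \cite{YFW} introduced the GBP algorithm, whose positive fixed-points correspond to the interior stationary points of the Kikuchi free energy. Like BP, it often fails to converge \cite{LMRR,TSK}.

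For BP, Shin \cite{Shin} showed that non-convergence is no obstacle to efficient computation. Let $f$ be the update rule of a binary pairwise model with $n$ nodes, maximum degree $\Delta$ and bounded potentials. His algorithm finds messages $m$ that agree with $f(m)$ up to a factor $1\pm\eps$ in $2^{O(\Delta)}n^2\eps^{-4}\log^3(n/\eps)$ iterations. He names the Kikuchi approximation as a variant of Bethe's, and suggests that his technique bears on the cavity method more widely. This raises the following question.
\begin{itemize}
\item[$\mathcal Q$.] Let $f$ be the plaquette GBP update of a binary pairwise lattice model with bounded potentials. Can one find positive messages $m$ that agree with $f(m)$ up to a factor $1\pm\eps$, in time polynomial in $n$ and $1/\eps$?
\end{itemize}

The double-loop algorithms of Yuille \cite{Yuille} and of Heskes, Albers and Kappen \cite{HAK} improve the Kikuchi free energy monotonically. This does not answer $\mathcal Q$, since the free energy hardly reacts to a relative error in a very small probability. Welling, Minka and Teh \cite{WMT} showed that loop regions forming a closed surface create spurious fixed-points. Lage-Castellanos et al.\ \cite{LMRR} studied the zero-field GBP equations in two and three dimensions. Closed forms for uniform planar ferromagnets, together with their domain of existence, were obtained recently in \cite{Ring}. We know of no published answer to $\mathcal Q$ in either two or three dimensions.

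\subsection{Our Contribution}

The answer changes between one layer and two (Theorems \ref{thm:hard} and \ref{thm:easy}).
\begin{itemize}
\item[$\mathcal A$.] On subgraphs of $\Z^2\times\{0,1\}$ the task is NP-hard for a constant $\eps>0$, even if an exact fixed-point is promised to exist. On subgraphs of $\Z^2$ it can be done in time polynomial in $n$ and $1/\eps$.
\end{itemize}
Barahona \cite{Barahona} found the same dividing line for ground states of spin glasses. The cause here is different. Our hard models are attractive, and plain BP solves their Bethe equation to accuracy $\eps$ in $O(\log(1/\eps))$ iterations.

Two layers can contain a unit cube. We tune one cube to have two distinguishable equilibria, and use it as a Boolean variable. We tune another so that, near a threshold, it has an equilibrium only when the field at one corner exceeds the threshold, and use it as a clause. Very weak edges then suffice to wire up a formula. The main work is to exclude \emph{all} approximate fixed-points of an unsatisfied clause, including those with arbitrarily small probabilities.

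In one layer, a smoothed double-loop method reaches a small additive residual. We then correct the rare states one at a time. A correction can trigger further ones, but we show that this process essentially does not branch, so it never disturbs the other states.

The scope of these results is as follows. The lower bound concerns positive messages and the multiplicative error of \cite{Shin}. It does not apply to additive error, or to optimization over the closed polytope of beliefs. Its instances are subgraphs of the lattice, not full boxes. The polynomial in the upper bound has a very large degree, which we have not optimized.

\subsection{Organization}

Section \ref{sec:model} defines GBP and the Kikuchi approximation. Section \ref{sec:hard} proves the lower bound, and Section \ref{sec:easy} gives the algorithm. The latter two sections are independent.

\section{Graphical Models}\label{sec:model}

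Let $G=(V,E)$ be a subgraph of $\Z^3$ with $n$ nodes. For $x\in\{\pm1\}^V$ and $S\subseteq V$, write $\chi_S(x)=\prod_{v\in S}x_v$. Every positive binary pairwise model on $G$ has the Ising form
\[
p(x)\propto\exp\Big(\sum_{S\in V\cup E}\theta_S\chi_S(x)\Big),
\]
with \emph{fields} $h_v=\theta_v$ and \emph{couplings} $J_e=\theta_e$. We set $\theta_S=0$ for all other sets $S$. The input consists of $G$ and the numbers $e^{2\theta_S}$, which are rational. The model is \emph{attractive} if all $J_e>0$. Its potentials are \emph{bounded} if $\|\theta\|\le B$ for a constant $B$. Unmarked norms are maximum norms.

We say that BP is \emph{contracting} if some iterate of its synchronous update is $\frac12$-Lipschitz on the logarithms of the messages. For a family of models, the same iterate must work for all members.

\subsection{Generalized Belief Propagation}

The \emph{regions} are the nodes, edges and plaquettes (4-cycles) of $G$. There is a positive message $m_{R\to S}(x_S)$ from each plaquette to each of its edges, and from each edge to each of its nodes. The \emph{belief} of a region $R$ is the distribution
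\begin{equation}\label{eq:belief}
b_R(x_R)\propto\exp\Big(\sum_{S\subseteq R}\theta_S\chi_S\Big)\prod_{A\to S:\ S\subseteq R,\ A\not\subseteq R}m_{A\to S}(x_S).
\end{equation}
Write $b_{R|S}$ for its marginal on $S$. The parent-to-child update of \cite{YFW} multiplies $m_{R\to S}$ by $b_{R|S}/b_S$.

\begin{definition}
Positive messages form an $\eps$-approximate GBP fixed-point if
\begin{equation}\label{eq:cons}
(1+\eps)^{-1}\le \frac{b_{R|S}(x_S)}{b_S(x_S)}\le1+\eps\qquad\text{for all }R\to S\text{ and all }x_S.
\end{equation}
\end{definition}
If $G$ has no plaquettes, this is the definition in \cite{Shin}, up to a constant factor in $\eps$.

\subsection{Kikuchi Approximation}\label{sec:kik}

Define counting numbers by requiring $\sum_{R\supseteq S}c_R=1$ for every region $S$. On positive families $(b_R)$ with consistent marginals, the negative Kikuchi free energy is
\[
F(b)=\sum_S\theta_S\,\E_b\chi_S+\sum_Rc_RH(b_R),
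\]
where $H$ denotes entropy. Its derivative in the moment $\E_b\chi_S$ is $\theta_S$ minus the coefficient of $\chi_S$ in $\sum_Rc_R\ln b_R$. Hence $\nabla F=0$ says
\begin{equation}\label{eq:id}
\sum_Rc_R\ln b_R(x_R)=\sum_S\theta_S\chi_S(x)+\text{const}\qquad\text{for all }x.
\end{equation}
The next lemma is known \cite{YFW,Peltre}. Appendix \ref{app} gives a short proof.

\begin{lemma}\label{lem:msg}
Positive distributions $(b_R)$ have the form \eqref{eq:belief} if and only if they satisfy \eqref{eq:id}. In that case the messages can be computed locally from the beliefs, and each plaquette belief is an Ising model on its 4-cycle.
\end{lemma}

We call a positive family satisfying \eqref{eq:cons} and \eqref{eq:id} an \emph{$\eps$-solution}. A $0$-solution is an \emph{equilibrium}.

If a consistent family has $\|\nabla F\|\le\eps\le1$, we can absorb each residual coefficient of \eqref{eq:id} into a maximal region and obtain an $O(\eps)$-solution. So our lower bound also applies to finding near-stationary points of $F$.

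\section{Hardness of Computing GBP Fixed-Points}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There are constants $B,\eps_0>0$ and a polynomial-time map from CNF formulas to attractive models with $\|\theta\|\le B$, on subgraphs of $\Z^2\times\{0,1\}$ of maximum degree four, such that:
\begin{itemize}
\item[(a)] if the formula is satisfiable, GBP has an exact positive fixed-point;
\item[(b)] otherwise, GBP has no $\eps_0$-approximate fixed-point;
\item[(c)] BP is contracting on the whole family of models.
\end{itemize}
\end{theorem}

Condition \eqref{eq:cons} can be checked in polynomial time. Therefore a polynomial-time algorithm that finds an $\eps_0$-approximate fixed-point whenever an exact one exists would imply $\mathrm{P}=\mathrm{NP}$.

\subsection{Proof of Theorem \ref{thm:hard}}

We use three lemmas about the unit cube, whose parameter is $\theta\in\R^{20}$. Call $\theta$ \emph{regular} if, over some neighborhood of $\theta$, the equilibria form finitely many disjoint smooth branches. The number of branches may be zero. The \emph{mean} of a node $v$ is $b_v(+)-b_v(-)$.

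\begin{lemma}\label{lem:stab}
\textup{(a)} There is a nonzero polynomial $\Pi$ such that $\theta$ is regular whenever $\Pi(e^\theta)\ne0$, where $e^\theta$ is taken coordinatewise.

\textup{(b)} For each compact set of attractive parameters there are $C,\eps_1>0$ with the following property. If $\theta$ is in the set and $\eps\le\eps_1$, the means of any $\eps$-solution for $\theta$ are within $C\eps$ of those of an equilibrium for some $\theta'$ with $\|\theta'-\theta\|\le C\eps$.
\end{lemma}

\begin{lemma}\label{lem:var}
There is a regular attractive parameter $\theta^{\rm var}$, with $e^{2\theta^{\rm var}}$ rational, for which BP is contracting and two equilibria have different means at some node.
\end{lemma}

\begin{lemma}\label{lem:clause}
There are an attractive parameter $\theta^+$ for which BP is contracting, a node $v$, and $\zeta_0>0$ with the following property. For $0<|\zeta|\le\zeta_0$, adding $\zeta$ to the field at $v$ gives a regular parameter, which has an equilibrium if and only if $\zeta>0$. All coordinates of $e^{2\theta^+}$ other than that of $v$ are rational.
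\end{lemma}

Call the distinguished node of either cube its \emph{port}. Negating all fields of $\theta^+$ gives a parameter $\theta^-$ for which the condition becomes $\zeta<0$. Let $\rho_1>\rho_0$ be the two largest distinct port means among the equilibria of $\theta^{\rm var}$, and put $\Gamma=\rho_1-\rho_0$.

\paragraph{The formula.} The Cook--Levin tableau construction turns the input into an equisatisfiable 3-CNF formula that is \emph{local} in the following sense. Each object $o$ (a variable or a clause) has a position $\pi(o)\in\Z^2$, at most $C_0$ objects share a position, and incident objects are within distance $C_0$. Here $C_0\ge1$ is an absolute constant.

We apply the usual cycle of implications. Replace a variable with $k$ occurrences by $p_1,q_1,\dots,p_k,q_k$, and add the clauses $p_i\vee q_i$ and $\neg q_i\vee\neg p_{i+1}$, with indices modulo $k$. These force all $p_i$ to be equal and $q_i=\neg p_i$. Replace the $i$-th occurrence by $p_i$ or $q_i$ according to its sign. The formula stays local. Each object now has at most three incidences, and each clause is entirely positive or entirely negative.

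\paragraph{The graph.} Greedily give the objects colors $\mathrm{col}(o)\in\{0,\dots,q-1\}$, with $q=O(1)$, so that objects within distance $10C_0$ have different colors. Put
\[
(X_o,Y_o)=10q\,\pi(o)+10\,\mathrm{col}(o)\,(1,1).
\]
Object $o$ receives the cube $\{X_o,X_o+1\}\times\{Y_o,Y_o+1\}\times\{0,1\}$ with port $(X_o+1,Y_o,1)$. A path continues from the port through the \emph{terminals} $(X_o+1+i,Y_o,1)$, $i=1,2,3$.

Each incidence uses its own terminal $i$ of a variable $a$ and its own terminal $j$ of a clause $c$. We join them by a \emph{wire}, which steps down to layer $0$ and follows column $X_a+1+i$ to row $Y_a+1+i$. It follows this row in layer $1$ to column $X_c+1+j$, follows that column in layer $0$ to row $Y_c$, and steps up to the terminal.

In layer $0$, nearby cubes and segments occupy different columns. In layer $1$ they occupy different rows. Pieces owned by distinct objects of the same color are too far apart to meet. Thus the wires are disjoint and have bounded length. The maximum degree is four, and the only 4-cycles are faces of cubes.

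\paragraph{The potentials.} Let $\delta>0$ be a small rational constant. Variable cubes get $\theta^{\rm var}$. A positive clause with $k$ variables gets $\theta^+$, with its port field shifted by $-\delta(k\rho_0+\Gamma/2)$. A negative clause gets $\theta^-$, with the shift $-\delta(k\rho_1-\Gamma/2)$. We round these port fields by at most $\delta^2$ to make the potentials rational.

Nodes outside the cubes have zero field. On each wire, one \emph{weak} edge has $\tanh J=2^{L-1}\delta$, where $L$ is the length of the port-to-port path along that wire. All other outside edges have $\tanh J=1/2$.

\paragraph{Messages outside the cubes.} For an outside edge $uv$, write $m_{uv\to v}\propto e^{\nu_{u\to v}x_v}$, and write $b_v\propto e^{g_vx_v}$. By \eqref{eq:belief}, condition \eqref{eq:cons} on this edge gives
\begin{equation}\label{eq:wire}
\nu_{u\to v}=\operatorname{artanh}\big(\tanh J_{uv}\,\tanh(g_u-\nu_{v\to u})\big)+O(\eps).
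\end{equation}
For $\eps=0$ the two conditions are equivalent. At an outside node, $g_v=\sum_u\nu_{u\to v}$. The beliefs in cube $o$ are those of the isolated cube with its port field increased by the incoming message $\nu_o$. Let $y_o$ be its port mean.

We claim that for $\eps\le\delta^2$, the outside equations alone imply
\begin{equation}\label{eq:lin}
\nu_o=\delta\sum_{o'\text{ incident to }o}y_{o'}+O(\delta^2),
\end{equation}
uniformly in the formula. Messages on weak edges are $O(\delta)$. Deleting these edges leaves each cube with a bounded zero-field tree attached. In this tree, messages toward the cube are $O(\delta)$. They add at nodes and are halved along edges, up to $O(\delta^2)$. Moving away from the cube, the hyperbolic tangent starts at $y_o+O(\delta)$ and is halved along each edge, up to $O(\delta)$. The factors along a port-to-port path multiply to $\delta$, which proves \eqref{eq:lin}.

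Let $\zeta_c$ be the total shift at the port of clause $c$, including $\nu_c$. By \eqref{eq:lin}, $|\zeta_c|\le8\delta\le\zeta_0$ for small $\delta$.

\paragraph{Proof of (a).} Fix a satisfying assignment. For a variable with value $i\in\{0,1\}$, choose a branch of equilibria through port mean $\rho_i$, over shifts in $[-8\delta,8\delta]$. For a positive clause, choose a continuous branch over $\zeta\in[\Gamma\delta/4,8\delta]$. One exists because the equilibria form a nonempty finite covering of this interval. For a negative clause, use the reflected interval.

Each branch makes the port mean a continuous function of $\nu_o$. Extend this function to all $\nu_o$ by clamping the shift to its interval. Then \eqref{eq:wire} with $\eps=0$ defines a continuous self-map of the box $|\nu_{u\to v}|\le J_{uv}$, and Brouwer's theorem gives a fixed-point. There, a variable of value $i$ has mean $\rho_i+O(\delta)$. Since every clause is satisfied, \eqref{eq:lin} gives $\zeta_c\ge\Gamma\delta/2-O(\delta^2)$ for positive clauses, and the reflected bound for negative ones. For small $\delta$ no clamp is active, so we have an exact GBP fixed-point.

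\paragraph{Proof of (b).} Take an $\eps$-approximate fixed-point with $\eps\le\delta^2$. By Lemma \ref{lem:stab}(b) and regularity, the port mean of each variable is within $O(\delta)$ of the port mean of an equilibrium of $\theta^{\rm var}$. Call the variable true if the latter is $\rho_1$. False variables then have mean at most $\rho_0+O(\delta)$.

Suppose that a positive clause $c$ is violated. For small $\delta$, \eqref{eq:lin} gives $\zeta_c\in[-8\delta,-\Gamma\delta/4]$. This compact segment consists of regular parameters without equilibria, so a whole neighborhood of it has no equilibria. By Lemma \ref{lem:stab}(b), there is $\eps_0=\eps_0(\delta)\in(0,\delta^2]$ such that no parameter on the segment has an $\eps_0$-solution. Negative clauses are symmetric. Hence every $\eps_0$-approximate fixed-point yields a satisfying assignment.

\paragraph{Proof of (c).} At $\delta=0$ the model splits into components of finitely many types, each a cube with a zero-field tree. After a bounded number of BP steps the messages toward the cubes are uniform. From then on each cube runs its own contracting iteration, and the outward messages are Lipschitz functions of recent cube messages. So a fixed iterate is $\frac14$-Lipschitz.

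Each row of the Jacobian of this iterate involves boundedly many parameters. It is Lipschitz in them uniformly in the messages, because the BP update in logarithmic coordinates has bounded first and second derivatives. The iterate is therefore $\frac12$-Lipschitz for small $\delta$.

Fixing first $\delta$ and then $\eps_0$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

On the cube, $c_P=1$, $c_e=-1$ and $c_v=1$. Let $K_{P,e}$ and $L_e$ be the couplings of $b_P$ and $b_e$ on the edge $e$. Let $g_{R,v}$ be the field of $b_R$ at $v$, with $g_v=g_{v,v}$. Write $P^e$ for the other face containing $e$. Then \eqref{eq:id} reads
\begin{equation}\label{eq:cube}
J_e=K_{P,e}+K_{P^e,e}-L_e,\qquad h_v=\sum_{R\ni v}c_R\,g_{R,v}.
\end{equation}
The marginal $b_{P|e}$ has coupling $K_{P,e}+u_{P,e}$, where $u_{P,e}$ is the effective coupling of the path formed by the other three edges of $P$. Hence an $\eps$-solution satisfies the coupling recursion used in \cite{LMRR},
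\begin{equation}\label{eq:K}
|K_{P,e}-J_e-u_{P^e,e}|\le\eps.
\end{equation}

Summing out a spin with field $g$ between couplings $K_1$ and $K_2$ produces a coupling $u$ with
\[
e^{4u}=\frac{\cosh2g+\cosh2(K_1+K_2)}{\cosh2g+\cosh2(K_1-K_2)}.
\]
Apply this twice, in either order. It follows that $u_{P,e}$ has the sign of the product of the three couplings on the path, and that
\begin{equation}\label{eq:u}
|u_{P,e}|\le\min_{f\ne e}|K_{P,f}|,\qquad e^{4|u_{P,e}|}-1\le e^{4\max_f|K_{P,f}|-2|g_{P,v}|}\quad(v\in P\setminus e).
\end{equation}

If $\min_eJ_e>\eps$, then \emph{every $K_{P,e}$ is positive}. Indeed, suppose that the smallest of them is $K_{P,e}\le0$. By \eqref{eq:K}, $u_{P^e,e}<K_{P,e}$. By the sign rule and \eqref{eq:u}, some coupling of $P^e$ is at most $u_{P^e,e}$, a contradiction.

\paragraph{Proof of (a).} Let $Y\subset\R^{20}$ be the bounded open set of node and edge moments of positive consistent families. Each $y\in Y$ determines a unique such family whose faces are Ising models on 4-cycles, and hence a parameter $\Theta(y)$ through \eqref{eq:id}. The equilibria for $\theta$ are the points of $\Theta^{-1}(\theta)$. The map $e^\Theta$ is analytic and semialgebraic.

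We use these standard facts \cite[Sections 2.8 and 9.6]{BCR}. For a nonempty semialgebraic set $A$, the frontier $\overline A\setminus A$ has smaller dimension than $A$. Projections do not increase dimension. The critical values of a smooth semialgebraic map to $\R^{20}$ form a semialgebraic set of dimension less than $20$. Any semialgebraic subset of $\R^{20}$ of dimension less than $20$ lies in the zero set of a nonzero polynomial.

Choose $\Pi\neq0$ vanishing on the critical values of $e^\Theta$ and on the projection to the target space of the frontier of its graph. Since $Y$ is bounded, $e^\Theta$ is a proper local diffeomorphism over $\{\Pi\ne0\}$. It is therefore a finite covering there.

\paragraph{Proof of (b).} Constants here depend on the compact set. We first determine the sizes of the beliefs. By \eqref{eq:K} and \eqref{eq:u}, $0<K_{P,e}\le K_{P^e,f}+O(1)$ for every edge $f\ne e$ of $P^e$. The moves $(P,e)\mapsto(P^e,f)$ form the non-backtracking walk on the octahedron, which is irreducible. So all $K_{P,e}$ and $u_{P,e}$ equal $\kappa+O(1)$ for a single $\kappa>0$.

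If $\kappa$ exceeds a suitable constant, \eqref{eq:u} gives $g_{P,v}=O(1)$. Otherwise all couplings are bounded, so \eqref{eq:cons} gives $g_{R,v}=g_v+O(1)$, and \eqref{eq:cube} again gives $g_{P,v}=O(1)$. Put $X=e^{-4\kappa}$. In both cases, a face configuration with $0$, $2$ or $4$ disagreeing edges has belief of order $1$, $X$ or $X^2$ respectively.

Next we make the faces exactly consistent. Consider the linear equations saying that the two faces at each edge give equal mass to $(+,-)$ and equal mass to $(-,+)$. They hold up to $O(\eps X)$. The column of an alternating configuration is the sum of the columns of two configurations with a single minus. So the residual lies in the span of the columns with two disagreements, and we can cancel it by changing those entries by $O(\eps X)$.

The difference $\omega_{uv}$ between the masses of $(x_u,x_v)=(+,-)$ and $(-,+)$ is now well defined, and it sums to zero around each face. The faces span the cycle space, so $\omega_{uv}=p_u-p_v$ for some numbers $p_v$. We may take $p_v=b_v(+)+O(\eps)$. In each face, reset the all-plus entry so that $x_v=+$ has mass $p_v$; the same value works for all four nodes. Then reset the all-minus entry to normalize. These entries change by $O(\eps)$. Taking marginals, we obtain a consistent family $b'$ with $\ln b'-\ln b=O(\eps)$.

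Finally, replace $b'_P$ by the Ising model $b''_P$ on the 4-cycle with the same edge marginals. We bound $r=\ln b''_P-\ln b'_P$ by Stewart's sign-pattern argument \cite{Stewart}. Let $W$ be the span of $1$ and the node and edge characters of $P$. The vector $r$ has the same sign pattern as $b''_P-b'_P\in W^\perp$. Let $\mathcal C$ be the closure of the set of vectors that share a sign pattern with an element of $W^\perp$. Each nonzero vector of $\mathcal C$ has a positive inner product with some element of $W^\perp$, so $\mathcal C\cap W=\{0\}$. Since $\mathcal C$ is a closed cone, compactness gives $\|r\|=O(\operatorname{dist}(r,W))$. This is $O(\eps)$, because $\ln b_P$ and $\ln b''_P$ lie in $W$. Thus $b''$ is an equilibrium for a parameter within $O(\eps)$ of $\theta$. \qed

\subsection{Proof of Lemma \ref{lem:var}}

We parametrize symmetric equilibria by a transfer matrix, as is done for planar lattices in \cite{Ring}. For $t,z>0$, give every face the distribution with transfer matrix $\left(\begin{smallmatrix}t&\sqrt z\\ \sqrt z&1\end{smallmatrix}\right)$. Put
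\[
N_+=t^3+z(2t+1),\qquad N_-=1+z(t+2),\qquad N_0=t^2+t+1+z.
\]
The edge marginal has weights $tN_+,\,zN_0,\,zN_0,\,N_-$. The family is consistent, and by \eqref{eq:cube} it is an equilibrium for the uniform parameters given by
\[
e^{4J}=\frac{tN_0^2}{N_+N_-},\qquad e^{4h}=\Big(\frac{tN_-}{N_+}\Big)^3e^{4g_v},\qquad\text{where}\quad e^{2g_v}=\frac{tN_++zN_0}{N_-+zN_0}.
\]

As $\Lambda\to\infty$, the pair $\Lambda^{-2}(e^{4J},e^{4h})$ tends to
\[
\Big(r^2,\frac{r^2}{(1+sr^2)^2}\Big)\ \text{ if }(t,z)=(r\Lambda,s\Lambda^{-2}),\qquad\quad\Big(\frac rs,\,rs\Big)\ \text{ if }(t,z)=(r\Lambda^2,s).
\]
These limits take the value $(1,\frac14)$ at $r=s=1$ and at $r=s=\frac12$ respectively, with nonsingular Jacobians. The expressions are smooth in $(r,s,1/\Lambda)$. By the implicit function theorem, for large $\Lambda$, every $(J,h)$ with $\Lambda^{-2}(e^{4J},e^{4h})$ near $(1,\frac14)$ has one equilibrium with $t$ of order $\Lambda$ and one with $t$ of order $\Lambda^2$. Their means differ, because in both cases
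\[
e^{2J+2(h-g_v)/3}=\frac{tN_0}{N_+}=1+\frac{(t+1)(t-z)}{N_+}=1+\frac{1+o(1)}t .
\]

Along this family, the determinant of the full $20\times20$ Jacobian of $\Theta$ is analytic in $(t,z)$. It equals $1$ at the uniform beliefs $t=z=1$, where the Jacobian is the identity. Its zero set, and the image of that set in the $(J,h)$-plane, thus have measure zero. Choose $(J,h)$ outside this image. Both equilibria then persist under all small changes of $\theta$.

We now check BP. On cavity fields it is monotone, and on constant vectors it acts by
\[
\phi(w)=h+\ln\frac{\cosh(w+J)}{\cosh(w-J)}.
\]
For large $\Lambda$ we have $h>\ln\cosh J$, since $e^{2h}\approx\Lambda/2$ and $\cosh^2J\approx\Lambda/4$. For $w\le0$ this gives $\phi(w)\ge h+w-\ln\cosh J>w$. On $w\ge0$ the map $\phi$ is bounded and concave. So it has a unique fixed-point, with slope less than $1$. After one step the cavity fields lie in a fixed box, so by monotonicity BP converges to this point uniformly over all starts. Its Jacobian there has row sums less than $1$. Hence BP is contracting.

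Contraction is an open condition, as in the proof of Theorem \ref{thm:hard}(c). By Lemma \ref{lem:stab}(a), we can take $\theta^{\rm var}$ to be a nearby regular point with rational potentials. \qed

\subsection{Proof of Lemma \ref{lem:clause}}

Let $\mathcal T$ be the spanning tree formed by the four vertical edges and three edges of the top face. Let $M$ be a large constant, and consider couplings with
\begin{equation}\label{eq:J}
|J_e-M|<1\quad(e\in\mathcal T),\qquad 0<J_e<2^{-9}\quad(e\notin\mathcal T).
\end{equation}
The BP update of a message on $e$ has partial derivatives at most $\tanh J_e$, and every non-backtracking walk of eight edges uses an edge outside $\mathcal T$. So the eighth iterate of BP is $\frac12$-Lipschitz, whatever the fields.

We show that there is no equilibrium if $\|h\|\le1$, and that there is one if all fields are large.

\paragraph{An inequality for one face.} Fix a sign $\sigma$, and put $\alpha_R^\sigma=-\ln b_R(\sigma,\dots,\sigma)$. If a face has positive couplings and $b_e,b_v$ are its marginals, then
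\begin{equation}\label{eq:face}
s_P^\sigma:=\alpha^\sigma_P-\sum_{e\subset P}\alpha^\sigma_e+\sum_{v\in P}\alpha^\sigma_v\ \ge\ 0.
\end{equation}
To see this, write $b_P(x)\propto\prod_{i=1}^4A_i(x_i,x_{i+1})$ with positive matrices of positive determinant. By diagonal rescalings built from the Perron vector of their product, we may assume that each $A_i$ is row-stochastic. The normalizer is then $1+\prod_i\det A_i\ge1$. The matrix $N=A_{i+1}A_{i+2}A_{i+3}$ is stochastic with positive determinant, so $N(-\sigma,\sigma)\le N(\sigma,\sigma)$. Therefore
\[
\frac{b_{i,i+1}(\sigma,\sigma)}{b_i(\sigma)}=\frac{A_i(\sigma,\sigma)N(\sigma,\sigma)}{\sum_{x}A_i(\sigma,x)N(x,\sigma)}\ge A_i(\sigma,\sigma).
\]
Multiplying over $i$ proves \eqref{eq:face}.

\paragraph{No equilibrium for small fields.} Suppose that $b$ is an equilibrium and $\|h\|\le1$. Its faces have positive couplings. In this part, implied constants do not depend on $M$.

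Let $d_e$ be the probability that the ends of $e$ disagree, and put $d=\sum_ed_e>0$. Within a face, $d_e$ is at most the sum of the other three values. Hence $d=O(\sum_{e\in\mathcal T}d_e)$.

Identity \eqref{eq:id} holds coefficient by coefficient, so we may average it against the consistent family $b$. Comparing this average with the value at the constant configuration $\sigma$ gives
\begin{equation}\label{eq:star}
\sum_Rc_R\alpha_R^\sigma+2\sum_eJ_ed_e=\sum_Rc_RH(b_R)+\sum_vh_v(\E_bx_v-\sigma).
\end{equation}
Each edge lies in two faces and each node in three, so
\[
\sum_Rc_R\alpha_R^\sigma=\sum_P\Big(\frac13s_P^\sigma+\frac16\sum_{e\subset P}(\alpha_P^\sigma-\alpha_e^\sigma)\Big).
\]
All these terms are nonnegative, and the right side of \eqref{eq:star} is $O(1)$. Thus each term is $O(1)$, and $d=O(1/M)$.

After flipping all spins if necessary, we may assume $b_R(+,\dots,+)\ge1/4$ for all $R$. Write $\alpha=\alpha^-$. The bounds just obtained give a number $a\ge0$ such that, for all faces and edges,
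\begin{equation}\label{eq:a}
\alpha_P=a+O(1),\qquad\alpha_e=a+O(1),\qquad\sum_{v\in P}\alpha_v=3a+O(1).
\end{equation}

We claim that $a=O(1)$. Fix a node $v$. For $R\ni v$, let $e^{-\beta_R}$ be the belief that $v$ is the only minus in $R$. Flipping $v$ in the all-plus configuration in \eqref{eq:id} gives
\begin{equation}\label{eq:flip}
\sum_{P\ni v}\beta_P-\sum_{e\ni v}\beta_e+\alpha_v=2\sum_{e\ni v}J_e+O(1).
\end{equation}
Pair the three faces at $v$ cyclically with the three edges, and use $\beta_P\ge\beta_e$. This gives $\alpha_v\le2M+O(1)$ at bottom nodes. By \eqref{eq:a}, $a\le8M/3+O(1)$.

Now let $v$ be a top node, which meets at least two edges of $\mathcal T$. We show that $\alpha_v\ge a-O(1)$. This follows from \eqref{eq:a} if $b_e(-,-)\ge b_v(-)/3$ for some $e\ni v$. Otherwise, in each face at $v$, the event that $v$ is minus and both its neighbors are plus has probability at least $b_v(-)/3$. Given that these neighbors are plus, the opposite node is independent of $v$ and is plus with probability at least $1/4$. So all $\beta_P$ and $\beta_e$ equal $\alpha_v+O(1)$, and \eqref{eq:flip} gives $\alpha_v\ge4M-O(1)\ge a-O(1)$. Applying \eqref{eq:a} to the top face yields $4a\le3a+O(1)$, which proves the claim.

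It follows that $\alpha_R^\sigma=O(1)$ for both signs. Fix a node $v_0$, and average \eqref{eq:star} over $\sigma$ with weights $b_{v_0}(\sigma)$. The field term becomes $O(d)$. Since $b_R(\sigma,\dots,\sigma)=b_{v_0}(\sigma)+O(d)$, the averaged $\alpha$-terms cancel the contribution of the constant configurations to the entropies, up to $O(d)$.

Let $H'_R$ be the contribution of the non-constant configurations to $H(b_R)$. Each non-constant face configuration has at least two disagreeing edges, and each edge state has four extensions to a face. Hence
\[
H'_P\le\frac12\sum_{e\subset P}\big(H'_e+d_e\ln4\big),\qquad\text{and so}\qquad\sum_Rc_RH'_R\le d\ln4.
\]
We conclude that $\sum_eJ_ed_e=O(d)=O(\sum_{e\in\mathcal T}d_e)$. This is impossible for large $M$, which we now fix.

\paragraph{An equilibrium for large fields.} Consider the box $|K_{P,e}-J_e|\le1$, $|g_v-h_v|\le C$, and define $L_e$ by the first equation of \eqref{eq:cube}. On each region take the unique Ising model with these couplings and with means $\tanh g_v$. Its fields depend continuously on $(K,g)$ and satisfy $g_{R,v}=g_v+O(M)$. Define a map by
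\[
K_{P,e}\mapsto J_e+u_{P^e,e},\qquad g_v\mapsto h_v-\sum_{R\ni v}c_R(g_{R,v}-g_v).
\]
Take $C$ to be a large multiple of $M$. By \eqref{eq:u}, the map preserves the box once all $h_v$ exceed a constant $h_*$. Brouwer's theorem gives a fixed-point, at which \eqref{eq:cube} holds. There $b_{P|e}$ and $b_e$ have the same coupling and the same means, so they are equal. We thus have an equilibrium.

\paragraph{The threshold.} Choose $J$ as in \eqref{eq:J}, fields $h^0$ with $\|h^0\|<1$, and fields $h^1$ all exceeding $h_*$. Change $h^0$ into $h^1$ one coordinate at a time. A generic choice with rational potentials makes $\Pi$ nonzero at all nine parameters visited.

On one of the eight segments, exactly one endpoint has an equilibrium. The polynomial $\Pi$ has finitely many zeros on this segment, and the number of equilibria is constant between them. So some zero has equilibria immediately on one side and none immediately on the other. Take it as $\theta^+$, after negating all fields if the sides are reversed. \qed

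\section{Algorithm for a Single Layer}\label{sec:easy}

Now let $G$ be a subgraph of $\Z^2$ and let $\|\theta\|\le B$. Implied constants may depend on $B$. Every edge lies in at most two plaquettes, and $-3\le c_R\le1$ for all $R$. Let $\mathcal R_+$ be the set of regions with $c_R=1$, which includes all maximal regions. For a large constant $C_1$, put
\[
\gamma=\eps/10,\qquad\eta=\Big(\frac{\gamma}{C_1n}\Big)^{10},\qquad\ell=\ln(1/\eta).
\]
Below, $S$ ranges over nodes and edges. For $y=(y_S)$ and a node or edge $R$, define
\[
w_R^y=2^{-|R|}\Big(1+\sum_{S\subseteq R}y_S\chi_S\Big),\qquad U(y)=\sum_{R:\,c_R<0}|c_R|\sum_{x_R}(w_R^y+\eta)\ln(w_R^y+\eta).
\]
Steps 1--3 below are the double-loop method of \cite{Yuille,HAK}, with the convex terms smoothed by $\eta$. Step 4 turns additive accuracy into multiplicative accuracy.

\medskip\noindent\textbf{Algorithm K}\smallskip\hrule
\begin{itemize}
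\item[1.] Set $y=0$.

\item[2.] Split $\theta_S+\partial_SU(y)$ equally among variables $\lambda_{R,S}$, for $S\subseteq R\in\mathcal R_+$. Let $p_R\propto\exp(\sum_S\lambda_{R,S}\chi_S)$, and let $y'_S$ be the average of $\E_{p_R}\chi_S$ over these $R$. Repeat the simultaneous update
\[
\lambda_{R,S}\leftarrow\lambda_{R,S}-\tfrac18\big(\E_{p_R}\chi_S-y'_S\big),
\]
recomputing $p$ and $y'$, until $|\E_{p_R}\chi_S-y'_S|\le\eta^4$ for all $R,S$.

\item[3.] If $\|w_R^{y'}-w_R^y\|>\eta/2$ for some $R$ with $c_R<0$, set $y=y'$ and return to Step 2. Otherwise let $b_R$ be $p_R$, $w_R^{y'}+\eta$ or $w_R^y+\eta$, according as $c_R=1$, $c_R=0$ or $c_R<0$.

\item[4.] While some plaquette $P$, edge $e\subset P$ and state $z$ have $b_e(z)>e^{2\gamma}b_{P|e}(z)$, \emph{process} $(P,e,z)$: multiply $b_e(z)$ by $e^{-\gamma}$, and if $e$ lies in another plaquette $P^e$, do the same to all $b_{P^e}(x)$ with $x_e=z$.

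\item[5.] Normalize the tables $b_R$ and output the messages given by Lemma \ref{lem:msg}.
\end{itemize}
\hrule\medskip

\begin{theorem}\label{thm:easy}
Fix $B$. For every model with $\|\theta\|\le B$ on a subgraph of $\Z^2$ and every $\eps\in(0,1)$, Algorithm K finds an $\eps$-approximate GBP fixed-point in $(n/\eps)^{O(1)}$ bit operations.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:easy}}

We first assume exact arithmetic.

\begin{lemma}\label{lem:add}
Steps 1--3 take $(n/\eps)^{O(1)}$ operations. The resulting tables satisfy \eqref{eq:id}, and:
\begin{itemize}
\item[(a)] $b_{R|S}=w_S^{y'}+O(\eta)$ for all $S\subseteq R$, and $|\ln b_R|=O(n\ell)$;
\item[(b)] $\eta/4\le b_e-b_{P|e}\le2\eta$ for all $e\subset P$;
\item[(c)] $b_{R|v}(\pm)\ge c$ for all $v\in R$, where $c>0$ depends only on $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Step 2 is gradient descent on the convex function
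\[
D(\lambda)=\sum_{R\in\mathcal R_+}\ln\sum_{x_R}\exp\Big(\sum_S\lambda_{R,S}\chi_S\Big),
\]
within the affine space where the sums $\sum_R\lambda_{R,S}$ are fixed. Its Hessian is at most $8I$. Also $\|\lambda\|_1\le8D(\lambda)$, since the term of $R$ is at least $\max_S|\lambda_{R,S}|$.

Every $y$ that occurs has $w^y_R+\eta\in[\eta/2,2]$. So $\|\nabla U(y)\|=O(\ell)$, and Step 2 starts with $D=O(n\ell)$. Each update decreases $D$ by at least $\eta^8/16$. Hence Step 2 ends after $O(n\ell\eta^{-8})$ updates, with $\|\lambda\|_1=O(n\ell)$.

Let $A(\vartheta)$ be the minimum of $D$ subject to $\sum_R\lambda_{R,S}=\vartheta_S$. Put $\vartheta=\theta+\nabla U(y)$ and $\vartheta'=\theta+\nabla U(y')$. The minimizer for $\vartheta'$ also has $\ell_1$-norm $O(n\ell)$. Comparing it with $\lambda$ by convexity of $D$ gives
\[
A(\vartheta')\ge A(\vartheta)+\langle y',\vartheta'-\vartheta\rangle-O(\eta^4n\ell).
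\]
Therefore the function $\Omega(y)=A(\theta+\nabla U(y))+U(y)-\langle\nabla U(y),y\rangle$ satisfies
\[
\Omega(y')-\Omega(y)\ge U(y')-U(y)-\langle\nabla U(y),y'-y\rangle-O(\eta^4n\ell).
\]
The second derivative of $t\ln t$ is at least $1/2$ on $(0,2]$. So each return to Step 2 increases $\Omega$ by at least $\eta^2/16-O(\eta^4n\ell)\ge\eta^2/32$. As $|\Omega|=O(n\ell)$, there are $O(n\ell\eta^{-2})$ returns.

The number $\partial_SU(y)$ is the coefficient of $\chi_S$ in $\sum_{c_R<0}|c_R|\ln b_R$, which proves \eqref{eq:id}. Parts (a) and (b) follow from the stopping rules and the bound on $\lambda$.

For (c), assume by symmetry that $w^{y'}_v(+)\ge1/2$. Let $x^v$ be $x$ with $v$ flipped. For $R\ni v$, let $\E_R$ denote expectation under $b_R$ conditioned on $x_v=+$, and put $a_R=-\E_R\ln b_R(x^v)$.

On $x_v=+$, the function $\ln b_R(x)-\ln b_R(x^v)$ is affine in the neighbors of $v$, with coefficients $O(n\ell)$. By \eqref{eq:id}, these functions, weighted by $c_R$, sum to $2h_v+2\sum_uJ_{uv}x_u$. By (a), the conditional means $\E_Rx_u$ agree across regions up to $O(\eta)$. Also $\E_R\ln b_R(x)=O(1)$. Consequently
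\[
\sum_{R\ni v}c_Ra_R=O(1+\eta n\ell)=O(1).
\]

Put $a=-\ln(w^{y'}_v(-)+\eta)$. By (a), $a_R\ge a-O(1)$ for all $R\ni v$. If $c_v<0$, Step 3 also gives $a_v\le a+O(1)$. By (a) and (b), $a_P\ge a_e-O(1)$ whenever $v\in e\subset P$. Cancel each edge with $c_e=-1$ against the plaquette that follows it clockwise around $v$. The remaining coefficients sum to $1$, and only $c_v$ can be negative. So the displayed sum is at least $a-O(1)$. Hence $a=O(1)$, which gives (c).
\end{proof}

The next lemma is the reason that corrections do not multiply. It says that a configuration that is rare on three edges contributes little to each of them.

\begin{lemma}\label{lem:branch}
Let $b$ be a table of total mass at most $1$ that is proportional to an Ising model on a 4-cycle. Suppose that all its node marginals are at least $c'>0$. Fix a configuration $x$ and three edges, and let $s$ and $t$ be the largest and the smallest of their marginals at $x$. Then $b(x)\le10\,st/c'^3$.
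\end{lemma}

\begin{proof}
Relabel the spins by $0,1$ so that $x=1111$ and the edges are $12,23,34$. Write $b_{ij}$ for the mass of $x_i=x_j=1$. Since $b(x)\le t$, we may assume $s<c'/10$. Conditional independence gives
\[
b(1111)\,b(1010)=b(1110)\,b(1011)\le st,\qquad b(1111)\,b(0101)=b(0111)\,b(1101)\le st.
\]
So we may also assume that $b(1010)$ and $b(0101)$ are less than $c'/10$.

Then $b_{13}\le b(1010)+b_{12}+b_{34}<3c'/10$. The marginal $q$ on the nodes $1,2,3$ therefore has $q(100),q(010),q(001)\ge c'/2$. It has only pairwise interactions, so
\[
q(111)\,q(100)\,q(010)\,q(001)=q(000)\,q(110)\,q(101)\,q(011)\le b_{12}b_{23}.
\]
Thus $b(x)\le(2/c')^3b_{12}b_{23}$. By symmetry, $b(x)\le(2/c')^3b_{23}b_{34}$. One of these two products is at most $st$.
\end{proof}

We now analyze Step 4. It preserves \eqref{eq:id}, the Ising form of each plaquette table, and the inequalities $b_e\ge b_{P|e}$. Call $b_e(z)-b_{P|e}(z)$ the \emph{excess} of $(P,e,z)$. Call the edge state, and the triple, \emph{rare} if $b_e(z)\le\tau:=\sqrt\eta$ at the start of Step 4.

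\paragraph{The number of corrections.} Suppose that only rare triples have been processed so far. Let $N_{P,e}(z)$ count how often $(P,e,z)$ was processed. The inequality $b_e(x_e)\ge b_P(x)$ and Lemma \ref{lem:add}(a) give
\[
N_{P,e}(x_e)\le O(n\ell/\gamma)+\sum_{f\subset P,\ f\ne e}N_{P^f,f}(x_f),
\]
where a missing plaquette contributes zero.

By Lemma \ref{lem:add}(c), each state of $e$ extends to an $x$ for which both edges adjacent to $e$ are in non-rare states. Only the edge opposite to $e$ then contributes to the sum. Iterating, we cross a straight row of plaquettes, which ends within $n$ steps. Hence $N_{P,e}(z)=O(n^2\ell/\gamma)$, and at most $T=O(n^3\ell/\gamma)$ corrections have been made.

\paragraph{Only rare triples are processed.} Let $Z$ be the total excess of the rare triples. Initially $Z=Z_0=O(n\eta)$. We prove by induction that only rare triples are processed, and that $Z\le Z_0(1+O(\tau))^j$ after $j$ corrections. For large $C_1$, the quantities $T\tau$ and $Tn\eta/(\gamma\tau)$ are as small as we wish. In particular, the induction hypothesis gives $Z\le2Z_0$.

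A correction removes mass $\mu=(1-e^{-\gamma})b_e(z)$ from $b_e$, and at most $\mu$ from $b_{P^e}$. Here $\mu$ is at most the excess of the processed triple. So each table has so far lost mass $O(Tn\eta)$. Its node marginals are still at least $c/2$. A non-rare triple has $b_e(z)>\tau$ and excess $O(Tn\eta)<(1-e^{-\gamma})\tau$, so it cannot be processed next.

Consider the next correction, at a rare triple $(P,e,z)$. Its own excess drops by $\mu$, and the excess of $(P^e,e,z)$ does not increase. The mass removed from a configuration $x$ of $P^e$ is added to the excess at each of its three other edges. Configurations with at most one other rare edge thus add at most $\mu$ to $Z$ in total. Any other configuration has three rare edges including $e$, so Lemma \ref{lem:branch} gives $b_{P^e}(x)=O(\tau\,b_e(z))$. These configurations add $O(\tau\mu)$. Since $\mu\le Z$, the total $Z$ grows by a factor of at most $1+O(\tau)$. This completes the induction.

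\paragraph{The output.} Step 4 stops within $T$ corrections, with $1\le b_e/b_{P|e}\le e^{2\gamma}$. The edge and node tables agree up to $O(Tn\eta)$ on node marginals, which are at least $c/2$. Every table has mass $1+O(Tn\eta)$. After normalization, all ratios in \eqref{eq:cons} lie in $[e^{-3\gamma},e^{3\gamma}]$.

Finally, all logarithms that occur have size $O(n^2\ell)$. Store them, and $\lambda$, to within $\eta^{20}$. The progress per update and the margins in all tests are at least a constant times $\eta^8$, so the estimates above survive rounding. The coefficients of \eqref{eq:id} accumulate an error of at most $\eta^{10}$, which we absorb into maximal regions as in Section \ref{sec:kik}. The messages can then be written as rationals of polynomial length, and they satisfy \eqref{eq:cons} since $e^{4\gamma}\le1+\eps$. \qed

\section{Conclusion}

For binary pairwise models with bounded potentials, Shin's polynomial-time guarantee extends from BP to plaquette GBP on subgraphs of the square lattice. Unless $\mathrm P=\mathrm{NP}$, it does not extend to subgraphs of two such layers, even at constant accuracy and on models where BP converges geometrically. We leave open whether hardness persists on full three-dimensional boxes, and whether the planar algorithm can be made practical.

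\appendix
\section{Proof of Lemma \ref{lem:msg}}\label{app}

All equalities here are up to additive constants. Given messages, put
\begin{equation}\label{eq:phi}
\varphi_S=\theta_S\chi_S+\sum_{A\to S}\ln m_{A\to S}-\sum_{S\to A}\ln m_{S\to A}
\end{equation}
for each region $S$. Then \eqref{eq:belief} says $\ln b_R=\sum_{S\subseteq R}\varphi_S$. Hence $\sum_Rc_R\ln b_R=\sum_S\varphi_S=\sum_S\theta_S\chi_S$, which is \eqref{eq:id}.

Conversely, given beliefs satisfying \eqref{eq:id}, define $\varphi$ recursively by $\ln b_R=\sum_{S\subseteq R}\varphi_S$. Then $\sum_S\varphi_S=\sum_S\theta_S\chi_S$. A nonempty set that is neither a node nor an edge lies in at most one plaquette. So its character does not occur in any $\varphi_P$, and $b_P$ is an Ising model on its cycle.

Split $\varphi_P$ into four functions on its edges, and call them $-\ln m_{P\to e}$. The function $\varphi_e-\theta_e\chi_e-\sum_P\ln m_{P\to e}$ then has no $\chi_e$ term. Split it into two functions on nodes, and call them $-\ln m_{e\to v}$. Now \eqref{eq:phi} holds at plaquettes and edges. Comparing the coefficients of $x_v$ in $\sum_S\varphi_S=\sum_S\theta_S\chi_S$ shows that it also holds at nodes. \qed

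\end{document}
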